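# Asynchronous Periodic Event-triggered Control from Sum-type Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-type Lyapunov functions for periodic event-triggered control (PETC) weight the errors of all channels by functions of one common clock. This paper investigates how much that synchronization is worth. Two classes of loops are considered: incrementally quadratic loops with a quadratic certificate valid for a whole convex multiplier class, and nonlinear loops that are affine in the errors with constant non-negative diagonal feedthrough. For both, a certificate for the period $h$ with scalar-weighted quadratic error terms is converted into a small-gain condition and an asynchronous PETC design for any checking interval below $h/2$. The factor $1/2$ does not depend on the dimension or the number of channels, and it is optimal over all weights already for linear loops with two sensors. For one channel with a Riccati weight, the conversion loses nothing. Outside the two classes, examples show that the conversion can be impossible.

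## 1 Introduction

In periodic event-triggered control (PETC), a sensor checks a triggering rule at discrete times and transmits only when the rule is met. If a loop has several channels, it is convenient to assume that they are all checked at the same instants. Separate devices rarely share a clock, however, and a loop that is stable under simultaneous sampling can lose stability when the sampling instants are shifted against each other.

Two routes to nonlinear PETC are relevant here. The first starts from a small-gain condition between the loop and its sampling errors [2, 3]. It was applied to PETC in [4] and to asynchronous channels in [5, 6], and its bound on the sampling interval was refined in [7, 8]. Its linear counterpart uses the gain and the passivity of the hold operator [9, 10]. The second route, due to Xu, Tahir and Açıkmeşe [1], assumes directly that a function
$$V_1(\xi)+\sum_i\phi_i(\tau)\|\eta_i\|^2$$
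decreases between samples, where $\eta_i$ are the errors and $\tau$ is a common clock. Remark 4 of [1] leaves the quantitative comparison of the two routes open. The hypothesis of [1] concerns only the curve $(\phi_1(\tau),\dots,\phi_N(\tau))$, whereas independent clocks fill an $N$-dimensional box. It is therefore natural to ask whether it says anything about channels that are not synchronized.

This paper answers that question for the two classes of loops in Assumption 2. The contributions are three-fold.

(i) Any such function, with arbitrary weights $\phi_i$ and period $h$, yields a small-gain condition and an explicit asynchronous PETC design for every interval $T<h/2$. The small-gain condition keeps $V_1$, the decay rate and the disturbance coefficient. The factor $1/2$ is optimal.

(ii) For one channel and the weights of [1], the full period $h$ is recovered. For arbitrary even error terms, asynchronous time-triggered sampling is stabilizing up to $h/3$.

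(iii) Without Assumption 2, the hypothesis of [1] can hold although arbitrarily fast asynchronous sampling fails. It can also hold although no small-gain condition exists.

Compared with [5, 6], the small-gain condition is derived here instead of assumed; its growth constants must be allowed to be negative. Compared with [7, 8], which improve particular constructions, the results bound what any choice of the weights $\phi_i$ can achieve.

*Notation.* The Euclidean norm is $\|\cdot\|$, the supremum norm on an interval $I$ is $\|\cdot\|_I$, and $r_+=\max\{r,0\}$. Gradients are row vectors. The rotation of $\mathbb R^2$ by $\pi/2$ is $J$.

## 2 Problem Statement

Let $\xi$ be the state of the plant and the controller, and let $w$ be a measurable, locally bounded disturbance. Channel $i\in\{1,\dots,N\}$ carries a signal $y_i(\xi)$, where $y_i$ is $C^1$ and $y_i(0)=0$. Its last transmitted value is $\tilde y_i$, and its error is $\eta_i=y_i-\tilde y_i$. Between transmissions,
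$$
\dot\xi=F(\xi,\eta,w),\qquad \dot\eta_i=G_i(\xi,\eta,w):=\nabla y_i(\xi)F(\xi,\eta,w),\tag{1}
$$
where $F$ is locally Lipschitz. Up to the sign of $\eta$, the state feedback and output feedback configurations of [1] have this form with $N=1$ and $N=2$.

**Definition 1.** A *$T$-schedule* gives each channel its own sequence of checking times, without finite accumulation point, such that the time $\tau_i$ since its last check stays in $[0,T]$. The values $\tau_i(0)$ are arbitrary. At a check, $\eta_i$ is reset to zero if $\Gamma_i(\eta_i,\tilde y_i,\tau_i)\ge0$ and is unchanged otherwise; then $\tau_i$ is reset to zero. The loop is *input-to-state stable (ISS) over $T$-schedules* if there exist $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K_\infty$ such that all solutions under all $T$-schedules are global and satisfy
$$\|(\xi,\eta)(t)\|\le\beta_0(\|(\xi,\eta)(0)\|,t)+\gamma_0(\|w\|_{[0,t]}).$$

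The first assumption is that a sum-type function $V_1(\xi)+\sum_iU_i(\eta_i,\tau)$ certifies synchronous sampling with period $h$.

**Assumption 1.** The function $V_1$ is $C^1$, positive definite and radially unbounded. Each $U_i$ is $C^1$, non-negative and even in $\eta_i$, with $U_i(0,\tau)=0$. There exist $\alpha,d,h>0$ such that, with
$$
\Psi=\nabla V_1F+\alpha V_1-d\|w\|^2,\qquad
\mathcal L_i(\zeta,v,\tau)=\nabla_\zeta U_i(\zeta,\tau)v+\partial_\tau U_i(\zeta,\tau)+\alpha U_i(\zeta,\tau),
$$
the following holds for all $\xi,\eta,w$ and $\tau\in[0,h]$:
$$
\Psi+\sum_i\mathcal L_i(\eta_i,G_i,\tau)\le0.\tag{2}
$$

The main case is
$$
U_i(\eta_i,\tau)=\phi_i(\tau)\|\eta_i\|^2,\qquad \phi_i\in C^1([0,h]),\quad\phi_i>0.\tag{3}
$$
In [1], each $\phi_i$ is a positive multiple of a solution of
$$
\dot\phi=-2\mu\phi-\gamma(\phi^2+1),\qquad\phi(0)=\lambda^{-1},\quad\phi(h)=\lambda,\tag{4}
$$
with $\mu,\gamma>0$ and $0<\lambda<1$.

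**Assumption 2.** One of the following holds.

(a) $V_1=\xi^\top P\xi$ and the $y_i$ are linear. There is a set $\mathcal S$ of matrix triples such that, at each point, $F=A\xi+B\eta+Ew$ for some $(A,B,E)\in\mathcal S$. Inequality (2) also holds for each of the linear loops defined by $\mathcal S$. In this case set $\delta_i=0$.

(b) $F$ is affine in $\eta$, and there are constants $\delta_i\ge0$ such that $G_i-\delta_i\eta_i$ is independent of $\eta$.

Case (a) covers incrementally quadratic loops (Section 4). Case (b) places no further restriction on $V_1$. It covers every loop $\dot x_i=f_i(x,w)-\delta_i\tilde x_i$, including Example 1 of [1].

A *small-gain condition* consists of locally Lipschitz, positive definite functions $W_i(\eta_i)$, functions $H_i(\xi,\eta,w)\ge0$, and constants $L_i\in\mathbb R$, $\gamma_i>0$, such that almost everywhere
$$
\nabla W_iG_i\le L_iW_i+H_i,\qquad \Psi\le\sum_i(\gamma_i^2W_i^2-H_i^2).\tag{5}
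$$
It is said to *certify* $T$ if $T<\mathcal T(L_i+\alpha/2,\gamma_i)$ for all $i$, where
$$
\mathcal T(\mu,\gamma)=\int_0^\infty\frac{ds}{\gamma s^2+2\mu s+\gamma},\qquad\mu>-\gamma.
$$
For $\mu>0$, this is the maximum allowable sampling period of [3].

The following problems are studied under Assumptions 1 and 2. *1) Find $T$ and local triggering functions that make the loop ISS over $T$-schedules. 2) Find a small-gain condition that certifies $T$. 3) For error terms (3), determine the largest ratio $T/h$ that can be guaranteed.*

## 3 Input-to-state Stabilization Using Asynchronous PETC

The following lemma allows the errors in (2) to be varied independently of the other quantities. It is the only place where Assumption 2 enters, apart from the sign of $\delta_i$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix $(\xi,\eta,w)$ and put $g_i=G_i-\delta_i\eta_i$. There exist $a\in\mathbb R$ and $b=(b_1,\dots,b_N)$ such that $\Psi=2b^\top\eta-a$ and*
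$$
2b^\top\zeta-a+\sum_i\mathcal L_i(\zeta_i,g_i+\delta_i\zeta_i,\tau)\le0\qquad\forall\zeta,\ \forall\tau\in[0,h].\tag{6}
$$

*Proof.* In case (b), $\Psi(\xi,\zeta,w)$ is an affine function $2b^\top\zeta-a$ of $\zeta$, and (6) is (2) at $(\xi,\zeta,w)$.

In case (a), take a triple that represents $F$ at the given point. Since $\mathcal L_i(0,\cdot,\cdot)=0$, inequality (2) for this linear loop gives $A^\top P+PA+\alpha P\preceq0$. Hence $A$ is invertible. Put $\xi_\zeta=\xi-A^{-1}B(\zeta-\eta)$. The linear loop has the same velocity $F$, and therefore the same $G_i$, at all points $(\xi_\zeta,\zeta,w)$. Its value of $\Psi$ at these points is
$$
2\xi_\zeta^\top PF+\alpha\xi_\zeta^\top P\xi_\zeta-d\|w\|^2,
$$
which is convex in $\zeta$. Let $2b^\top\zeta-a$ be its tangent at $\zeta=\eta$. The tangent lies below the function, so (2) implies (6). ∎

For the error terms (3), put $\alpha_i=\alpha+2\delta_i>0$. Then (6) reads
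$$
\sum_i\Big(2(b_i+\phi_ig_i)^\top\zeta_i+(\dot\phi_i+\alpha_i\phi_i)\|\zeta_i\|^2\Big)\le a.\tag{7}
$$
Letting $\|\zeta_i\|\to\infty$ shows that $\dot\phi_i\le-\alpha_i\phi_i<0$.

### 3.1 From a Common Clock to Local Clocks

Fix $T\in(0,h/2)$ and define
$$
r_i=-\frac h{2T}\dot\phi_i-\alpha_i\phi_i,\qquad
m_{ik}=\frac1h\int_0^h\frac{\phi_i^k}{r_i}\,d\tau\quad(k=0,1,2),\qquad
D_i=m_{i0}m_{i2}-m_{i1}^2.
$$
Here $r_i>-\dot\phi_i-\alpha_i\phi_i\ge0$. Also $D_i>0$, by the Cauchy–Schwarz inequality, because $\phi_i$ is not constant. Set
$$
\kappa_i=\frac{D_i}{m_{i0}},\qquad
\gamma_i=\frac{\sqrt{m_{i0}m_{i2}}}{D_i},\qquad
L_i=\delta_i-\frac{m_{i1}}{D_i},
$$
and let $\psi_i$ solve
$$
\dot\psi_i=-\psi_i^2/\kappa_i-(2L_i+\alpha)\psi_i-\kappa_i\gamma_i^2,\qquad\psi_i(0)=\phi_i(0).\tag{8}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with error terms (3), and let $0<T<h/2$. Then, for all $\xi,\eta,w$,*
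$$
\Psi\le\sum_i\kappa_i\big(\gamma_i^2\|\eta_i\|^2-\|G_i-L_i\eta_i\|^2\big),\tag{9}
$$
*and this is a small-gain condition that certifies $T$. Moreover, $\psi_i(\tau)\in[\phi_i(h),\phi_i(0)]$ for $\tau\in[0,T]$. The function*
$$V_a=V_1(\xi)+\sum_i\psi_i(\tau_i)\|\eta_i\|^2$$
*satisfies, along (1) with $\dot\tau_i=1$,*
$$
\dot V_a\le-\alpha V_a+d\|w\|^2\qquad\forall(\tau_1,\dots,\tau_N)\in[0,T]^N.\tag{10}
$$

*Proof.* Choose $\zeta_i=(b_i+\phi_ig_i)/r_i$ in (7). Since $\dot\phi_i+\alpha_i\phi_i\ge-r_i$, this gives
$$\sum_i\frac{\|b_i+\phi_ig_i\|^2}{r_i}\le a.$$
The quantities $a,b_i,g_i$ do not depend on $\tau$. Averaging over $\tau\in[0,h]$ therefore yields
$$
\sum_i\big(m_{i0}\|b_i\|^2+2m_{i1}b_i^\top g_i+m_{i2}\|g_i\|^2\big)\le a.
$$
Insert this into $\Psi=2b^\top\eta-a$ and maximize over each $b_i$:
$$
\Psi\le\sum_i\Big(\frac{\|\eta_i-m_{i1}g_i\|^2}{m_{i0}}-m_{i2}\|g_i\|^2\Big)
=\sum_i\kappa_i\Big(\gamma_i^2\|\eta_i\|^2-\Big\|g_i+\frac{m_{i1}}{D_i}\eta_i\Big\|^2\Big).
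$$
This is (9). It gives (5) with $W_i=\sqrt{\kappa_i}\|\eta_i\|$ and $H_i=\sqrt{\kappa_i}\|G_i-L_i\eta_i\|$.

Next, consider the positive polynomial
$$Q_i(\psi)=\frac{m_{i0}\psi^2-2m_{i1}\psi+m_{i2}}{D_i}.$$
Equation (8) is $\dot\psi_i=-Q_i(\psi_i)-\alpha_i\psi_i$. By the definition of the moments,
$$
\frac1h\int_0^h\frac{Q_i(\phi_i)}{r_i}\,d\tau=\frac{2m_{i0}m_{i2}-2m_{i1}^2}{D_i}=2.\tag{11}
$$
For $r,Q>0$ and $c\ge0$,
$$
\frac{r+c}{Q+c}\ge\min\Big\{1,\frac rQ\Big\}\ge1-\frac Q{4r}.
$$
Hence the time that $\psi_i$ needs to fall from $\phi_i(0)$ to $\phi_i(h)$ is
$$
\int_{\phi_i(h)}^{\phi_i(0)}\frac{d\psi}{Q_i(\psi)+\alpha_i\psi}
=\frac{2T}h\int_0^h\frac{r_i+\alpha_i\phi_i}{Q_i(\phi_i)+\alpha_i\phi_i}\,d\tau
\ge\frac{2T}h\int_0^h\Big(1-\frac{Q_i(\phi_i)}{4r_i}\Big)d\tau=T.
$$
This proves the bounds on $\psi_i$. The substitution $\psi=\kappa_i\gamma_is$ shows that the first integral, extended to $(0,\infty)$, equals $\mathcal T(L_i+\alpha/2,\gamma_i)$. Thus $T$ is certified.

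Finally, (8) and (9) give
$$
\dot V_a+\alpha V_a-d\|w\|^2\le-\sum_i\kappa_i\Big\|G_i-L_i\eta_i-\frac{\psi_i(\tau_i)}{\kappa_i}\eta_i\Big\|^2\le0.\qquad∎
$$

**Remark 1.** Identity (11) is the trace identity familiar from optimal experimental design [11]. Its value is the dimension of the vector $(1,\phi_i)$, which explains why neither $N$ nor the state dimension appears.

### 3.2 Asynchronous PETC Design

Choose continuous functions $\Theta_i\ge0$ such that, for all $\xi,\eta$,
$$
\sum_i\Theta_i(y_i(\xi)-\eta_i)\le V_1(\xi)+\sum_i\phi_i(h)\|\eta_i\|^2.\tag{12}
$$
If $\sum_i\|y_i\|^2\le cV_1$ for some $c>0$, as in case (a), the Cauchy–Schwarz inequality permits the choice
$$\Theta_i(\tilde y_i)=\frac{\|\tilde y_i\|^2}{c+1/\phi_i(h)}.$$

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 and (12) hold. Choose $\beta\in(0,\alpha]$ and put $s(\tau)=\frac{\alpha-\beta}\beta(1-e^{-\beta\tau})$. If the triggering functions are*
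$$
\Gamma_i=\big(\psi_i(0)-\psi_i(\tau_i)\big)\|\eta_i\|^2-s(\tau_i)\Theta_i(\tilde y_i),
$$
*then the loop is ISS over $T$-schedules, and*
$$
V_a(t)\le(1+s(T))e^{-\beta t}V_a(0)+\frac d\beta\|w\|^2_{[0,t]}.
$$

*Proof.* Let $\mathcal V=V_a+\sum_is(\tau_i)\Theta_i(\tilde y_i)$. By (12) and $\psi_i\ge\phi_i(h)$, it holds that $\sum_i\Theta_i\le V_a$. Hence $V_a\le\mathcal V\le(1+s(T))V_a$.

Between checks, $\tilde y_i$ is constant and $\dot s=\alpha-\beta-\beta s$. Therefore (10) gives
$$
\dot{\mathcal V}\le-\alpha V_a+d\|w\|^2+(\alpha-\beta)V_a-\beta(\mathcal V-V_a)=-\beta\mathcal V+d\|w\|^2.
$$
At a check of channel $i$, there are two cases. (i) If $\Gamma_i<0$, then $\mathcal V$ changes by exactly $\Gamma_i$. (ii) If $\Gamma_i\ge0$, then both terms of $\mathcal V$ belonging to channel $i$ are reset to zero. In neither case does $\mathcal V$ increase, so the estimate follows by integration.

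The function $V_a$ is positive definite and radially unbounded in $(\xi,\eta)$, uniformly in the clocks. Global existence and ISS follow. ∎

**Remark 2.** Under (3), a channel can be split into its scalar coordinates, each with the same $\phi_i$ and $\delta_i$, without affecting either assumption. A certificate for the centralized state feedback scheme of [1] therefore gives, under Assumption 2, a design in which every scalar sensor has its own clock and its own rule. The term $s(\tau_i)\Theta_i$ stores unused decay, an idea taken from dynamic triggering [12].

### 3.3 One Channel with a Riccati Weight

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $N=1$, error term (3) and weight (4). Put $\sigma=2\lambda(\gamma+\mu)/(1-\lambda)^2$. Then (5) holds with*
$$
\gamma_1=\gamma+\sigma,\qquad L_1=\mu-\sigma-\alpha/2,\qquad W_1=\|\eta\|/\sqrt{\gamma_1},
$$
*and it certifies the full period $h$.*

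*Proof.* Let $c(\psi)=\gamma\psi^2+(2\mu-\alpha_1)\psi+\gamma$. For $\psi\in[\lambda,\lambda^{-1}]$, inequality (7) states that
$$
2(b+\psi g)^\top\zeta\le a+c(\psi)\|\zeta\|^2\qquad\forall\zeta.\tag{13}
$$
Equivalently, $a\ge0$, $c(\psi)\ge0$ and $\|b+\psi g\|^2\le a\,c(\psi)$.

Put $t=\frac{\psi-1}{\psi+1}$, $\varepsilon=\frac{1-\lambda}{1+\lambda}$ and $\nu=\varepsilon^{-2}-1$. The interval above is $|t|\le\varepsilon$, and $\sigma=\nu(\gamma+\mu)/2$. Write
$$
b+\psi g=(\psi+1)(u+tv),\qquad c(\psi)=(\psi+1)^2(c_0+c_1t^2),
$$
where $0\le c_0=c(1)/4\le(\gamma+\mu)/2$. For $\varepsilon\le|t|\le1$, expanding the square gives
$$
\|u+tv\|^2\le\frac{t^2}{\varepsilon^2}\max_\pm\|u\pm\varepsilon v\|^2\le a\,t^2(c_0\varepsilon^{-2}+c_1),
$$
and
$$0\le t^2(c_0\varepsilon^{-2}+c_1)\le c_0+c_1t^2+\sigma t^2.$$
Hence (13) holds for every $\psi\ge0$ when $c(\psi)$ is replaced by $c(\psi)+\sigma(\psi-1)^2$. At $\zeta=\eta$, this reads
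$$
\Psi+2\psi\,\eta^\top(G_1-L_1\eta)\le\gamma_1(\psi^2+1)\|\eta\|^2.
$$
For $\eta\ne0$, optimizing over $\psi\ge0$ gives (5) with $H_1=(\nabla W_1G_1-L_1W_1)_+$.

To compare the periods, let $n_\pm=(\gamma\pm\mu)/2$ and substitute $z=t/\sqrt{1+\nu t^2}$:
$$
\mathcal T(\mu-\sigma,\gamma+\sigma)=\int_0^1\frac{dt}{n_+(1+\nu t^2)+n_-t^2}
=\int_0^\varepsilon\frac{\sqrt{1+\nu t^2}\,dz}{n_++n_-z^2}
>\int_0^\varepsilon\frac{dz}{n_++n_-z^2}=h.
$$
The last equality follows by separating variables in (4). ∎

### 3.4 General Error Terms

The next result applies, for example, to matrix weights $\eta_i^\top\Phi_i(\tau)\eta_i$ and to higher powers of $\|\eta_i\|$. Its constant is not claimed to be optimal.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold with all $\delta_i=0$. Let $\eta(0)=0$, and let every channel transmit at each check of an $(h/3)$-schedule. Then solutions are global and*
$$
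V_1(\xi(t))+\alpha\int_0^tV_1(\xi)\le V_1(\xi(0))+d\int_0^t\|w\|^2.\tag{14}
$$
*If $w=0$, then $(\xi,\eta)\to0$.*

*Proof.* Fix a time $t^*$ in the interval of existence. The transmissions of channel $i$ divide $[0,t^*]$ into intervals of length at most $h/3$. Translate one of them to $[0,\ell]$. On it, $\eta_i$ is Lipschitz, $\eta_i(0)=0$ and $\dot\eta_i=g_i$.

Extend $z=\eta_i-\eta_i(\ell)/2$ to $\mathbb R$ by $z(t+\ell)=-z(t)$. The extension is continuous and has zero mean over its period $2\ell$. Put $\rho=2\ell/h\le2/3$ and
$$
\zeta^1(t,\tau)=\frac{z(t)-z(t-\rho\tau)}\rho,\qquad \zeta^2(\tau)=\frac\tau\ell\eta_i(\ell),\qquad\zeta^3=0.
$$
Give these vectors the weights $\rho$, $\rho/2$ and $1-3\rho/2$. Their weighted mean, averaged over $\tau\in[0,h]$, is $z(t)+\eta_i(\ell)/2=\eta_i(t)$.

Make this construction for every channel, and average (6) over the three choices in each channel and over the common $\tau$. This gives $\Psi(t)+\sum_i\Lambda_i(t)\le0$, where
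$$
\Lambda_i(t)=\frac\rho h\int_0^h\Big(\mathcal L_i(\zeta^1,g_i(t),\tau)+\tfrac12\mathcal L_i(\zeta^2,g_i(t),\tau)\Big)d\tau.
$$
It suffices to show that $\int_0^\ell\Lambda_i\,dt\ge0$.

Let $u(t,\tau)=U_i(\zeta^1(t,\tau),\tau)$. Since $(\rho\partial_t+\partial_\tau)\zeta^1=g_i(t)$ almost everywhere,
$$\mathcal L_i(\zeta^1,g_i,\tau)\ge(\rho\partial_t+\partial_\tau)u.$$
Evenness of $U_i$ gives $u(\ell,\tau)=u(0,\tau)$, and $u(t,0)=u(t,h)=0$. The right-hand side therefore integrates to zero over $[0,\ell]\times[0,h]$.

For the second term, $\int_0^\ell g_i=\eta_i(\ell)$ implies
$$
\int_0^h\!\!\int_0^\ell\mathcal L_i(\zeta^2,g_i,\tau)\,dt\,d\tau\ge\ell\int_0^h\frac d{d\tau}U_i(\zeta^2(\tau),\tau)\,d\tau\ge0.
$$
Thus $\int_0^{t^*}\Psi\le0$, which is (14).

Held values are past values of $y_i(\xi)$, so (14) excludes finite escape. If $w=0$, then $\xi$, $\eta$ and $\dot\xi$ are bounded, and Barbalat's lemma gives $\xi\to0$. Held values are at most $h/3$ old, so $\eta\to0$. ∎

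## 4 Asynchronous PETC for Incrementally Quadratic Systems

Following [13], a symmetric matrix $M$ is an *incremental multiplier matrix* for a nonlinearity $p$ if
$$
\begin{pmatrix}z\\v\end{pmatrix}^{\!\top}\begin{pmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{pmatrix}\begin{pmatrix}z\\v\end{pmatrix}\ge0\tag{15}
$$
whenever $z=q_2-q_1$ and $v=p(q_2)-p(q_1)$.

### 4.1 State Feedback and Output Feedback Loops

In both incrementally quadratic configurations of [1], the transmitted signals are linear in $\xi$, and
$$
F=A_0\xi+B_0\eta+E_0w+\sum_jE_jv_j.\tag{16}
$$
Each $v_j$ is an increment of $p$, and the corresponding increment $z_j$ of the argument is linear in $(\xi,\eta)$.

**Theorem 5.** *Consider (16) with linear $y_i$, locally Lipschitz $p$ and $M_{22}\preceq0$. Suppose that Assumption 1 holds with $V_1=\xi^\top P\xi$, and that (2) holds for all vectors $v_j$ such that $(z_j,v_j)$ satisfies (15). Then Assumption 2(a) holds. In particular, for error terms (3), the design of Theorem 2 is ISS over $T$-schedules for every $T<h/2$.*

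*Proof.* Let $\mathcal D$ be the set of matrices $\Delta$ such that $(z,\Delta z)$ satisfies (15) for every $z$. This set is closed, and it is convex because $M_{22}\preceq0$. Taking limits of increments shows that it contains the Jacobian of $p$ wherever that exists. Hence it contains the generalized Jacobians $\partial p(q)$.

The mean value theorem [14, Proposition 2.6.5] states that $p(q_2)-p(q_1)$ lies in the convex hull of $\partial p([q_1,q_2])(q_2-q_1)$. Thus, at each point, $v_j=\Delta_jz_j$ for some $\Delta_j\in\mathcal D$. Let $\mathcal S$ consist of all linear loops obtained from (16) by such substitutions. Each satisfies (2) by hypothesis. ∎

**Remark 3.** The linear matrix inequalities (LMIs) of [1] treat the weighted errors $\varrho_i$ as free variables. In the notation of [1, Theorem 4], they imply
$$
\Psi+\sum_i\Big(2\varrho_i^\top\big(G_i-(\mu_i-\tfrac\alpha2)\eta_i\big)-a_i\|\eta_i\|^2-b_i\|\varrho_i\|^2\Big)\le0.
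$$
Maximizing over $\varrho_i$ gives (9) with $\kappa_i=1/b_i$, $\gamma_i^2=a_ib_i$ and $L_i=\mu_i-\alpha/2$. These particular LMIs are therefore small-gain conditions already. Theorem 1 limits what can be gained by replacing them with the more general condition (2)–(3).

### 4.2 Special Case: Linear Control Systems

For linear loops with quadratic $V_1$, the computation in Remark 3 is reversible. Consequently, once $\mu_i>0$ is relaxed to $\mu_i>-\gamma_i$, the LMIs of [1] come within a factor of two of every certificate (2)–(3) with quadratic $V_1$. The next theorem shows that this factor reflects an actual loss of stability. Its mechanism is the classical one of pathological sampling [15].

**Theorem 6.** *Consider the plant $\dot x=Jx+u+w$, with $x_1$ and $x_2$ as two channels. For every $h\in(0,2\pi)$ there is a linear feedback $u=K\tilde x$ such that:*

*(i) Assumptions 1 and 2(a) hold with error terms (3) and $\phi_1=\phi_2$;*

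*(ii) under some $\pi$-schedule, the undisturbed loop has a non-zero periodic solution, whatever the triggering functions are.*

*Hence $h/2$ cannot be replaced by $ch$ with $c>1/2$ in Theorems 1 and 2.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Choose $\omega>1$ with $\omega h<2\pi$, and then $0<\varepsilon<\cot(\omega h/4)$. Set
$$
k=\frac1{\varepsilon+2\mathrm i},\qquad u=-(\mathrm i+k)\tilde x,\qquad
\phi(\tau)=1+\varepsilon\tan\frac{\omega(h-2\tau)}4>0.
$$
For $w=0$, the velocity is $f=-kx+(\mathrm i+k)\eta$. Equivalently,
$$x=(-1+\mathrm i\varepsilon)\eta-(\varepsilon+2\mathrm i)f.$$
With $\chi=\phi-1+\mathrm i\varepsilon$, it holds that $\dot\phi=-\omega|\chi|^2/(2\varepsilon)$. Therefore
$$
\frac d{dt}\big(|x|^2+\phi|\eta|^2\big)
=-2\varepsilon\Big|f-\frac{\chi\eta}{2\varepsilon}\Big|^2-\frac{(\omega-1)|\chi|^2}{2\varepsilon}|\eta|^2.
$$
This form is negative definite in $(x,\eta)$, uniformly in $\tau\in[0,h]$. A disturbance adds $2\operatorname{Re}\bar w(x+\phi\eta)$. Thus (2) holds for small $\alpha$ and large $d$, which proves (i).

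For (ii), check $x_1$ at the times $\pi/2+j\pi$ and $x_2$ at the times $j\pi$, $j\in\mathbb Z$. Start from $x=(1,0)$ and $\tilde x=0$. Along $x(t)=(\cos t,\sin t)$, every sampled value is zero. Hence $\tilde x$ and $u$ remain zero, and this curve is a solution.

If $c>1/2$, choosing $h<2\pi$ with $ch>\pi$ gives the last claim. ∎

**Remark 4.** The optimality in Theorem 6 is over all weights (3). The weight used there solves the differential equation in (4) with a negative $\mu$, after scaling. For the subfamily $\mu>0$, optimality of $1/2$ is not claimed.

## 5 Examples

All three examples use state feedback without disturbance, so $\xi=x$, $\eta=x-\tilde x$ and $G=F$.

**Example 1** (negative constants are needed). Let $F=-x-\eta$ be scalar, and let $V_1=x^2$. Then
$$
2(x+\phi\eta)F=-2\Big(x+\frac{1+\phi}2\eta\Big)^2+\frac{(1-\phi)^2}2\eta^2.
$$
In (4), take $\mu=\gamma=\varepsilon^2$ with $\varepsilon=\frac{1-\lambda}{1+\lambda}$. Then $h=1/\varepsilon$ and $-\dot\phi=\varepsilon^2(1+\phi)^2\ge(1-\phi)^2$. So (2) holds for small $\alpha$, and every period $h>1$ is certified.

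On the other hand, (9) at $x=0$ and at $x=-\eta$ requires $|1+L_1|\le\gamma_1$ and $|L_1|\le\gamma_1$. Hence $\gamma_1\ge1/2$. If $L_1+\alpha/2\ge0$, as in the LMIs of [1], the certified period is at most $\pi/(2\gamma_1)\le\pi$. With that sign restriction, Theorem 1 would fail for every positive ratio $T/h$.

**Example 2** (Assumption 2 cannot be dropped from Theorem 2). On $\mathbb R^2$, let
$$
F=-\tilde x+\frac{\|\eta\|}{1+\|\tilde x\|}J\eta.
$$
Since $\eta^\top J\eta=0$ and $x^\top J\eta=\tilde x^\top J\eta$, completing the square in $x$ gives
$$
2(x+\phi\eta)^\top F+\|x\|^2+\phi\|\eta\|^2\le(\phi^2+\phi+3)\|\eta\|^2.
$$
Thus (2)–(4) hold with $V_1=\|x\|^2$, $\alpha=1$, $\mu=1/2$ and $\gamma=3$.

However, $\tilde x=0$ and $x(t)=R(\cos Rt,\sin Rt)$ form a solution if each coordinate is checked at its zeros. These are $\pi/R$ apart, and $R$ is arbitrary. With two scalar channels, the loop is not ISS over $T$-schedules for any $T>0$.

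**Example 3** (a sum-type certificate with no small-gain condition). Consider the scalar loop
$$
F=2\eta-x-x\exp(x^2)\,(x^2-4\eta^2)_+.
$$
The last term is non-zero only if $|\eta|<|x|/2$. There, $x+\phi\eta$ has the sign of $x$ for $\phi\in[1/2,2]$. Hence, for such $\phi$,
$$
2(x+\phi\eta)F+x^2+\phi\eta^2\le(\phi^2+\phi+4)\eta^2.
$$
So (2)–(4) hold with $V_1=x^2$, $\alpha=1$, $\mu=1/2$, $\gamma=4$ and $\lambda=1/2$. This is the flow inequality used in the proof of [1, Theorem 1].

Suppose that (5) held with some $W$, $L$, $\gamma$ and some locally Lipschitz $V\ge0$ in place of $V_1$. Then, almost everywhere,
$$
V'(x)F\le\gamma^2W(\eta)^2-\big(W'(\eta)F-LW(\eta)\big)_+^2.\tag{17}
$$
By continuity in $\eta$, for almost every $x>0$ the bound $V'F\le\gamma^2W^2$ holds for all $\eta$. The choices $\eta=0$ and $\eta=x$ give
$$0\le xV'(x)\le\gamma^2W(x)^2.$$
For $0<x<\eta$, one has $F\ge\eta$. Then (17) gives $\eta W'(\eta)\le(|L|+\gamma)W(\eta)$ for almost every $\eta>0$. Hence $W$, and therefore $V'$, grows at most polynomially at $+\infty$.

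Since $W(-1)>W(0)$, there exists $\eta_0<0$ with $W'(\eta_0)<0$ at which (17) holds for almost every $x$. As $x\to\infty$, $F(x,\eta_0)\to-\infty$. So (17) forces
$$V'(x)\ge\tfrac12W'(\eta_0)^2|F(x,\eta_0)|$$
for almost every large $x$. The right-hand side grows faster than any polynomial, which is a contradiction.

## 6 Conclusion

This paper studied what a common clock contributes to sum-type PETC certificates. Under Assumption 2, a certificate with scalar-weighted quadratic error terms and period $h$ was converted into a small-gain condition and an asynchronous design for every interval below $h/2$. This factor was shown to be optimal over all weights. For one channel with a Riccati weight, the full period was recovered. Without Assumption 2, the sum-type hypothesis was shown to cover loops that admit no small-gain condition. The best constant for general error terms remains undetermined.
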